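\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\bf Verifying stable sparse phase retrieval\\ via semidefinite conditions:\\ a quartic threshold for Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many intensity measurements are needed before one can \emph{verify} that they determine all $k$-sparse signals of length $n$ stably. We consider all conditions expressed by a fixed linear matrix inequality, with auxiliary variables, on the Gram matrix of the linearized measurements. These include mutual coherence bounds and sum-of-squares certificates. For real or complex Gaussian measurements and any fixed stability constant, we prove that conditions of polynomial size require $\min\{k^4,n^2\}\,n^{-o(1)}$ measurements. A coherence-type test and an eigenvalue test match this bound, whereas recovery by convex programming is known to need only about $\min\{k^2,n\}$ measurements. More generally, conditions of size $e^h$ require $\min\{k^4/h^3,n^2/h\}\,n^{-o(1)}$ measurements. No complexity assumption is used.
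\end{abstract}

\section{Introduction}

In sparse phase retrieval, a signal $\g x$ with at most $k$ nonzero entries out of $n$ is observed through the intensities $y_i=|\g q_i^H\g x|^2$, $i=1,\dots,N$. Most guarantees for this problem concern the distribution of the vectors $\g q_i$. They give no way of checking that one particular set of vectors is good.

Lauer and Ohlsson \cite{LO} gave guarantees that can be checked. They linearize the measurements by the Veronese map and ask that the resulting matrix have small mutual coherence. Such conditions need far more measurements than the probabilistic theory does. One may suspect that the loss comes from coherence, or from a linearization that forgets the rank-one structure. We show that, for Gaussian measurements, every small semidefinite condition suffers a loss of this kind, and we determine its exponent.

\paragraph{Related work.}
For real Gaussian vectors, stability holds with $O(k\log(en/k))$ measurements \cite{EM}. Convex programs recover sparse signals from $O(k^2\log n)$ measurements \cite{LV,CCG} and arbitrary signals from $O(n)$ measurements \cite{CL}. Deterministic characterizations of stability, such as the strong complement property \cite{BCMN}, involve exponentially many subsets.

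For \emph{linear} measurements, verifiable conditions were developed in \cite{JN,AE}. There is strong evidence that verifying the restricted isometry property takes about $k^2$ measurements \cite{WBP,DKWB}. That barrier is of the same order as the number of measurements already used for recovery in \cite{LV,CCG}, so it does not separate verification from recovery in phase retrieval.

The closest lower bound that we know concerns non-Gaussian component analysis. If a univariate law shares three moments with the Gaussian, then sum-of-squares of degree about $\sqrt{\log n}$ cannot, under further conditions on that law, exclude a hidden direction with that law from $n^{2-\varepsilon}$ samples \cite{DKPP}. This treats one dense direction and one hierarchy. Lower bounds for general semidefinite formulations of explicit combinatorial problems start with \cite{LRS} and have recently become exponential \cite{OAI,KL,BI}.

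\paragraph{Contribution.}
Fix any stability constant $\delta\in(0,1/2]$. For Gaussian measurements, the numbers of measurements are as follows, up to factors $n^{o(1)}$.
\begin{center}
\begin{tabular}{lll}
stability holds & $k$ suffice & \cite{EM}\\
a convex program recovers the signal & $\min\{k^2,n\}$ suffice & \cite{LV,CCG,CL}\\
a polynomial-size semidefinite condition & $\min\{k^4,n^2\}$ are necessary & this paper\\
\quad verifies stability & \quad and sufficient &
\end{tabular}
\end{center}
The main result is the necessity in the last line (Theorems~\ref{thm:lower} and~\ref{thm:complex}). For $k\le\sqrt n$, it shows that a centered coherence test on the linearized matrix has the optimal exponent. For $k\ge\sqrt n$, it shows that neither sparsity nor the rank-one structure improves the exponent obtained by making the linearized system overdetermined. For $k\le \sqrt n$ and $\log n\lesssim h\le k^{2/3}$, we also find the threshold, $k^4/h^3$, for conditions of size $e^h$.

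The lower bound applies to the conditions of Definition~\ref{def:cond}, whose coefficients do not depend on the $\g q_i$. It does not cover arbitrary algorithms, nor conditions that only imply injectivity.

The exponent $4$ arises because a collision $|\g q_i^H\g x|=|\g q_i^H\g x'|$ can be planted without changing any moment of order at most three. Hiding structure by moment matching comes from \cite{DKS}, and truncating the planted density is the pseudo-calibration of \cite{BHKKMP}. We also use a smoothing lemma for positive semidefinite functions (Lemma~\ref{lem:smooth}). Noise operators play a related role in \cite{KL,BI}, and we claim no priority for this lemma, which we prove in full. It only allows a weak bias to be planted, while a near-collision must affect almost every measurement. The new step is to accumulate weak biases through a knockout tournament among measurement vectors, with three moments matched in every round.

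\paragraph{Paper organization.}
Section~\ref{sec:real} treats the real case and reduces the lower bound to a statement about factorizations. Section~\ref{sec:complex} extends the results to complex measurements. Section~\ref{sec:tour} contains the tournament argument. Lemmas are gathered in Appendix~\ref{sec:lemmas}, and the upper bound is proved in Appendix~\ref{sec:proofs}.

\paragraph{Notations.}
Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. The cone of real positive semidefinite $r\times r$ matrices is $\mathbb S^r_+$. For a random scalar or matrix, $\|\cdot\|_{L^a}$ is the $L^a$ norm of its modulus or Frobenius norm. We write $|\cdot|_1$ for the sum of the moduli of the entries of an array, or of the coefficients of a polynomial. Densities are taken with respect to the standard Gaussian measure. Logarithms are natural.

\section{The real case}
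\label{sec:real}

Let $\g q_1,\dots,\g q_N$ be independent standard Gaussian vectors in $\R^n$. The Veronese map is $\nu(\g x)=\g x\g x^T$, written as a vector in the usual orthonormal basis of symmetric matrices. Then $\g y=\g A\nu(\g x)$, where $\g A$ has rows $\nu(\g q_i)^T$. The \emph{Gram matrix} of the measurements is $\g\Gamma=\g A^T\g A/N$.

\subsection{Verifiable conditions}

\begin{definition}\label{def:stable}
A symmetric matrix $\g\Gamma$ is \emph{$(k,\delta)$-stable} if
\begin{equation}\label{eq:stable}
 \g v^T\g\Gamma\g v\ge\delta\|\g v\|^2\qquad\text{for all }\g v=\nu(\g x)-\nu(\g x')\text{ with $\g x,\g x'$ $k$-sparse}.
\end{equation}
\end{definition}

Uniform robust recovery by any method requires this property. Indeed, suppose a decoder estimates $\nu(\g x)$ from $\g A\nu(\g x)+\g e$ with error at most $C\|\g e\|/\sqrt N$, for all $k$-sparse $\g x$ and all $\g e$. Applying it to $\g A\nu(\g x')$ gives \eqref{eq:stable} with $\delta=C^{-2}$.

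\begin{definition}\label{def:cond}
A \emph{semidefinite condition of size $r$} is a set of symmetric matrices
$$
 \mathcal C=\{\g\Gamma:\ \mathcal L(\g\Gamma,\g w)\succeq0\text{ for some real vector }\g w\},
$$
where $\mathcal L$ is an affine map into the symmetric $r\times r$ matrices. It \emph{guarantees} $(k,\delta)$-stability if all its elements are $(k,\delta)$-stable. It \emph{holds} if it contains the Gram matrix of the measurements.
\end{definition}

The map $\mathcal L$ may depend on $n,k,N,\delta$ in any way, with arbitrary real coefficients, but it is fixed before the $\g q_i$ are drawn. Linear and second-order cone constraints are special cases. Here are two examples.
\begin{itemize}
\item A mutual coherence bound on $\g A$, as used in \cite{LO}, reads $\Gamma_{ab}^2\le\mu^2\Gamma_{aa}\Gamma_{bb}$ for $a\ne b$. This is a list of $2\times2$ matrix inequalities. The vector $\g v$ in \eqref{eq:stable} has at most $2k^2$ nonzero entries. So the bound with $\mu=1/(4k^2)$, together with $\Gamma_{aa}\ge2\delta$, guarantees $(k,\delta)$-stability.
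\item The matrices for which \eqref{eq:stable} has a sum-of-squares proof of degree $d$, with Boolean variables encoding the supports, form a condition of size $n^{O(d)}$. This condition uses the rank-one structure as well as sparsity.
\end{itemize}

\subsection{Thresholds}

We begin with what can be verified. The proof, in Appendix~\ref{sec:proofs}, uses standard tools.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for $n\ge2$ and integers $1\le b\le k\le n$. In each case below, some condition guarantees $(k,1/2)$-stability and holds with probability at least $1-1/n$.
\begin{enumerate}
\item If $N\ge C(k^4b^{-3}\log n+k^2\log^2n)$, it consists of at most $n^{Cb}$ linear inequalities.
\item If $N\ge Cn^2$, it is $\g\Gamma\succeq\frac12\g I$.
\end{enumerate}
\end{theorem}

For $b=1$, the first condition bounds the entries of $\g\Gamma-\E\g\Gamma$, so it is a centered coherence test. We now state the main result.

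\begin{theorem}\label{thm:lower}
Fix $\delta,\varepsilon>0$. Let $1\le k\le n$, $h\ge1$ and
\begin{equation}\label{eq:N}
 N\le n^{-\varepsilon}\min\Big\{\frac{k^4}{h^3},\ \frac{n^2}{h}\Big\}.
\end{equation}
Then every semidefinite condition of size at most $e^h$ that guarantees $(k,\delta)$-stability holds with probability $o(1)$ as $n\to\infty$. The bound is uniform in $k,h,N$ and the condition.
\end{theorem}

\begin{corollary}\label{cor:threshold}
Fix $\delta\in(0,1/2]$, $\alpha\in(0,1]$ and $\sigma>0$. Let $k=\lfloor n^\alpha\rfloor$ and $N=\lfloor n^\sigma\rfloor$, and consider conditions that guarantee $(k,\delta)$-stability.
\begin{enumerate}
\item If $\sigma>\min\{4\alpha,2\}$, one of polynomial size holds with probability $1-o(1)$.
\item If $\sigma<\min\{4\alpha,2\}$, there is $c>0$ such that each one of size at most $\exp(n^c)$ holds with probability $o(1)$.
\item If $\alpha\le1/2$ and $0<\eta\le2\alpha/3$, the critical value of $\sigma$ for size $\exp(n^\eta)$ is $4\alpha-3\eta$.
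\end{enumerate}
\end{corollary}
\begin{proof}
The first two statements follow from Theorem~\ref{thm:upper} with $b=1$ and Theorem~\ref{thm:lower} with $h=n^c$. For the third, take $b=\lfloor n^\eta/(C\log n)\rfloor$ and $h=n^\eta$, and note that $2\alpha\le4\alpha-3\eta\le2-\eta$.
\end{proof}

For $k=n$ and $N=O(n)$, Theorem~\ref{thm:lower} says that verification needs size $\exp(n^{1-o(1)})$. Yet PhaseLift recovers all signals stably once $N/n$ exceeds a constant \cite{CL}.

\subsection{Analysis}
\label{sec:analysis}

Assume $k\le n/2$ and set $n'=k\lfloor n/(2k)\rfloor$, so that $n/4\le n'\le n/2$. Split $\{1,\dots,n'\}$ into $k$ equal blocks. Let $\mathcal U$ be the set of unit vectors in $\R^{n'}$ with exactly one nonzero entry, equal to $\pm k^{-1/2}$, in each block.

Call a density on $\R^p$ \emph{admissible} if it is a strictly positive, periodic trigonometric polynomial whose moments of order at most three are those of the standard Gaussian.

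\begin{proposition}\label{prop:main}
Fix $\varepsilon>0$, a polynomial $f$ on $\R^p$ with $0\le f(\g z)\le\|\g z\|^4$, an admissible density $L_*$ and a number $\lambda>\E[L_*f]$. Assume \eqref{eq:N}, $k\le n/2$ and $N\ge k/2$. Let $\g X:\mathcal U\to\mathbb S^r_+$ be any map with $r\le e^h+1$, and let $\g G_1,\dots,\g G_N$ be independent standard Gaussian $p\times n'$ matrices. Then the probability that some $\g Y\in\mathbb S_+^r$ satisfies
\begin{equation}\label{eq:fact}
 \frac1N\sum_{i=1}^Nf(\g G_i\g u)-\lambda=\tr(\g X(\g u)\g Y)\qquad\text{for all }\g u\in\mathcal U
\end{equation}
is $o(1)$, uniformly in $k,h,N$ and $\g X$.
\end{proposition}

The proposition is proved in Sect.~\ref{sec:tour}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $k>n/2$, replace $k$ by $\lfloor n/2\rfloor$ and $\varepsilon$ by $\varepsilon/2$. If $N<k/2$, some nonzero $k$-sparse vector has zero measurements, so the condition never holds. We may thus assume $k\le n/2$ and $N\ge k/2$.

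For $\g u\in\mathcal U$, let $\g x$ carry $\g u$ on its first $n'$ coordinates and let $\g x'$ carry $\g u$ on the next $n'$, with zeros elsewhere. Let the two rows of $\g G_i$ be the corresponding parts of $\g q_i$. The vector $\g v_{\g u}=\nu(\g x)-\nu(\g x')$ satisfies $\|\g v_{\g u}\|^2=2$ and
\begin{equation}\label{eq:freal}
 \g v_{\g u}^T\g\Gamma\g v_{\g u}=\frac1N\sum_{i=1}^Nf(\g G_i\g u),\qquad f(\g z)=(z_1^2-z_2^2)^2 .
\end{equation}
The affine functions $\g\Gamma\mapsto\g v_{\g u}^T\g\Gamma\g v_{\g u}-2\delta$ are nonnegative on $\mathcal C$. By Lemma~\ref{lem:fact}, there is a fixed map $\g X$ such that \eqref{eq:fact} is solvable with $\lambda=2\delta$ whenever the condition holds. Lemma~\ref{lem:density} provides $L_*$, and Proposition~\ref{prop:main} applies.
\end{proof}

\section{The complex case}
\label{sec:complex}

Now let the entries of $\g q_i\in\C^n$ be independent copies of $(g+\im g')/\sqrt2$, with $g,g'$ independent standard Gaussians. Write $\nu(\g x)=\g x\g x^H$ in an orthonormal basis of the real space of Hermitian matrices. The definitions of $\g A$ and $\g\Gamma$, and Definitions~\ref{def:stable} and~\ref{def:cond}, are unchanged.

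\begin{theorem}\label{thm:complex}
Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:threshold} hold for complex Gaussian measurements. The lower bound holds even if \eqref{eq:stable} is only required for real signals.
\end{theorem}
\begin{proof}
Appendix~\ref{sec:proofs} covers both fields. For the lower bound, repeat the preceding proof with the same real signals. The case $N<k/2$ is again trivial, since $\g q_i^H\g x=0$ for all $i$ amounts to $2N<k$ real equations. Take as the four rows of $\g G_i$ the real and imaginary parts of the two pieces of $\sqrt2\,\g q_i$. Then \eqref{eq:freal} holds with
\begin{equation}\label{eq:fcomplex}
 f(\g z)=\tfrac14(z_1^2+z_2^2-z_3^2-z_4^2)^2,
\end{equation}
which is also covered by Lemma~\ref{lem:density}.
\end{proof}

\section{Planting a near-collision by a tournament}
\label{sec:tour}

This section proves Proposition~\ref{prop:main}. We define linear functionals $\pE_0,\dots,\pE_t$. The first is a true expectation, and the last is negative on the left-hand side of \eqref{eq:fact}. We then show that a small factorization tested against $\pE_{s+1}$ can be traded for a slightly larger one tested against $\pE_s$.

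Throughout, $n$ is large and $\g u$ is uniform on $\mathcal U$, independently of the Gaussian matrices. Constants $C,c>0$ depend only on the fixed data of the proposition.

\subsection{Parameters}

For a function $m$ of standard Gaussian variables, let $m^{=j}$, $m^{\le j}$ and $m^{>j}$ be its parts of the indicated Hermite degrees. For $0<\theta\le1$, put
$$
 \|m\|_{(\theta)}^2=\sum_{j\ge0}\theta^j\|m^{=j}\|_{L^2}^2 .
$$
This norm is at most $\|m\|_{L^2}$. It is multiplicative on products of functions of disjoint sets of variables. With $C_0\ge1$ the constant of Lemma~\ref{lem:pair}, set
$$
 \Lambda=\lceil\log n\rceil,\quad \rho=\frac{1}{1000\sqrt{\log n}},\quad D=\lceil hn^{\varepsilon/5}\rceil,\quad \omega_j=C_0\Big(\sqrt{\frac jn}+\frac jk\Big),\quad \theta_0=4\omega_{2D}.
$$
From \eqref{eq:N} and $N\ge k/2$ we get $h^3\le2n^{-\varepsilon}k^3$, hence $D\le Ckn^{-2\varepsilon/15}\le n$. Also $N\omega_j^4/j\le CN(j/n^2+j^3/k^4)$. Therefore
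\begin{equation}\label{eq:omega}
 n^{-1/2}\le\omega_j\le Cn^{-\varepsilon/15},\qquad N\omega_j^4\le Cj\,n^{-2\varepsilon/5},\qquad 1\le j\le2D .
\end{equation}

\subsection{A path of densities}

The functions $(L_*-1)/(1+a(L_*-1))$, $a\in[0,1]$, are periodic. They are analytic and uniformly bounded on a fixed complex strip, so their Fourier coefficients decay exponentially, uniformly in $a$. We can thus choose an integer $t=\lceil C/\rho\rceil$ such that, with
$$
 \bar L_s=1+\frac st(L_*-1),\qquad \bar\phi_s=\frac{L_*-1}{\rho t\,\bar L_s},\qquad 0\le s\le t,
$$
the moduli of the Fourier coefficients of each $\bar\phi_s$ sum to at most $1/2$. Since $t=O(\sqrt{\log n})$,
\begin{equation}\label{eq:t}
 2^t\le\Lambda^{8t}=n^{o(1)} .
\end{equation}

Let $\phi_s$ be the real trigonometric polynomial obtained from $\bar\phi_s$ by keeping the frequencies of norm at most $\Lambda^2$. Define
\begin{equation}\label{eq:rec}
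 L_0=1,\qquad L_{s+1}=L_s\big(1+\rho(\phi_s-\E[L_s\phi_s])\big).
\end{equation}
These are densities, bounded by $(1+\rho)^t\le C$. The $\bar L_s$ satisfy the same recursion with $\bar\phi_s$ in place of $\phi_s$. Hence
$$
 \|L_{s+1}-\bar L_{s+1}\|_{L^\infty}\le C\big(\|L_s-\bar L_s\|_{L^\infty}+e^{-c\Lambda^2}\big).
$$
It follows that $L_s$ and $L_s\phi_s$ are uniformly within $1/n$ of $\bar L_s$ and $\bar L_s\bar\phi_s$. Both $\bar L_s-1$ and $\bar L_s\bar\phi_s$ are bounded multiples of $L_*-1$, which has no Hermite component of degree below $4$. Thus
\begin{equation}\label{eq:rank4}
 \|L_s\|_{(\theta)}^2\le1+C\theta^4,\qquad \|L_s\phi_s\|^2_{(\theta)}\le C\theta^4,\qquad n^{-1/2}\le\theta\le1 .
\end{equation}

For a list $\g G=(\g G_1,\dots,\g G_M)$ of independent standard Gaussian $p\times n'$ matrices, write $\g G\g u=(\g G_1\g u,\dots,\g G_M\g u)$. For a function $F(\g u,\g G)$, define
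$$
 \pE_sF=\E\big[(L_s^{\otimes M})^{\le D}(\g G\g u)\,F(\g u,\g G)\big].
$$
Let $\mathcal F(M,\tau)$ be the class of functions $F(\g u,\g G)=\tr(\g X(\g u)\g Y(\g G))$, where $\g X,\g Y$ are measurable with values in $\mathbb S_+^r$ and
$$
 r\le n^\tau,\qquad\tr\g X(\g u)\le n^\tau,\qquad\tr\g Y(\g G)\le(n+|\g G|_1)^\tau .
$$
Such functions are nonnegative, so $\pE_0F=\E F\ge0$.

\subsection{One round}

\begin{proposition}\label{prop:round}
Let $0\le s<t$ and $2M\le2^tN$, and let $\tau$ be an integer with $h\le\tau\le D/\Lambda^9$. For every $F\in\mathcal F(M,\tau)$, there is $F'\in\mathcal F(2M,\tau\Lambda^8)$ such that $|\pE_{s+1}F-\pE_sF'|\le1/n$.
\end{proposition}

\begin{proof}
Write $F=\tr(\g X\g Y)$, and set $d=\tau\Lambda^2$, $\ell=\tau\Lambda^7$ and $m=L_s^{\otimes2M}$. Note that $2M\le n^3$.

\emph{Step 1: the matches.}
Let $\g G'$ consist of $M$ pairs $(\g G_i^+,\g G_i^-)$. A vector of coins $\g c\in\{\pm1\}^M$ selects the winners $\g G^{\g c}=(\g G_i^{c_i})_{i\le M}$. With $c_U=\prod_{i\in U}c_i$, expand
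$$
 \g Y(\g G^{\g c})=\sum_{U\subseteq\{1,\dots,M\}}c_U\,\g Y_U(\g G').
$$
Put $\psi(\g z^+,\g z^-)=\phi_s(\g z^+)-\phi_s(\g z^-)\in[-1,1]$ and $\psi_U=\prod_{i\in U}\psi(\g z_i^+,\g z_i^-)$.

Fix $\g u$. Draw $\g G'$ with density $m(\g G'\g u)$, and then independent coins with means $\rho\psi(\g G_i^+\g u,\g G_i^-\g u)$. By \eqref{eq:rec}, the winners have density $L_{s+1}^{\otimes M}(\g G\g u)$. We use this to compute the mean of $\g Y^{\le D}$ in two ways. Hermite truncation is self-adjoint and commutes with the selection for each fixed $\g c$. It also commutes with the substitution $\g z=\g G\g u$, because $\|\g u\|=1$. We obtain the exact identity
\begin{equation}\label{eq:exact}
 \pE_{s+1}F=\Psi\Big(\sum_U\rho^{|U|}c_U\g Y_U\Big),
\end{equation}
where, for a matrix-valued function $\g B(\g G',\g c)=\sum_Uc_U\g B_U(\g G')$,
$$
 \Psi(\g B)=\sum_U\E\big[(m\psi_U)^{\le D}(\g G'\g u)\,\tr(\g X(\g u)\g B_U(\g G'))\big].
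$$
Here and below, $\g G'$ is standard Gaussian and $\g c$ is uniform.

We have $(L_s\otimes L_s)\psi=L_s\phi_s\otimes L_s-L_s\otimes L_s\phi_s$. By \eqref{eq:omega} and \eqref{eq:t}, $M\theta_0^4\le hn^{-\varepsilon/5+o(1)}$. So \eqref{eq:rank4} gives
\begin{equation}\label{eq:mass}
 \sum_U\|m\psi_U\|^2_{(\theta_0)}=\Big(\|L_s\|^4_{(\theta_0)}+\|(L_s\otimes L_s)\psi\|^2_{(\theta_0)}\Big)^M\le e^{CM\theta_0^4}\le e^h .
\end{equation}
Lemma~\ref{lem:pair}, Cauchy--Schwarz and Parseval's identity now yield
\begin{equation}\label{eq:Psi}
 |\Psi(\g B)|\le e^hn^\tau\|\g B\|_{L^2}.
\end{equation}

\emph{Step 2: a square of low degree in the coins.}
For each $\g G'$, apply Lemma~\ref{lem:smooth} to $\g c\mapsto\g Y(\g G^{\g c})$ with $\beta=(n+|\g G'|_1)^\tau$. This gives matrices $\g R_S(\g G')$ with $\|\g R_S\|_F^2\le r\beta$. There are at most $pn^4$ entries in $\g G'$ and $\tau\le n$, so $\|\beta\|_{L^2}\le n^{5\tau}$. By \eqref{eq:exact}, \eqref{eq:Psi} and \eqref{eq:trunc}, the number $\pE_{s+1}F$ is within $n^{C\tau}2^{-d}$ of
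\begin{equation}\label{eq:square}
 \sum_{|S|,|S'|\le d}\E\big[(m\psi_{S\triangle S'})^{\le D}(\g G'\g u)\,\tr(\g X\g R_S^T\g R_{S'})\big].
\end{equation}
This sum has at most $n^{8d}$ terms.

\emph{Step 3: a polynomial square.}
The moduli of the Fourier coefficients of $\psi$ sum to at most $1$. Hence
$$
 \psi(\g\zeta)=\E_{\g\xi,\vartheta}\,e^{\im(\g\xi^T\g\zeta+\vartheta)},\qquad\g\zeta\in\R^{2p},
$$
for a finitely supported random pair $(\g\xi,\vartheta)$ with $\|\g\xi\|\le\Lambda^2$. (Any unused probability is split evenly between $(\g0,0)$ and $(\g0,\pi)$.) Take independent copies of this pair, write $\g\zeta_i=(\g z_i^+,\g z_i^-)$ and set
$$
 e_S=\exp\Big(\im\sum_{i\in S}(\g\xi_i^T\g\zeta_i+\vartheta_i)\Big).
$$
Since $\psi$ is real, $\E_{\g\xi,\vartheta}[\overline{e_S}\,e_{S'}]=\psi_{S\triangle S'}$.

For $|S|\le d$, let $\pi_S$ be the Taylor polynomial of $e_S$ of degree $\ell-1$ at the origin. The frequency of $e_S$ has norm at most $\sqrt d\Lambda^2$. The Taylor remainder and the Gaussian moment bound $\|g\|_{L^{4\ell}}\le2\sqrt\ell$ give
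$$
 \|e_S-\pi_S\|_{L^4}\le\frac{(2\sqrt{\ell d}\,\Lambda^2)^\ell}{\ell!}\le\Big(\frac{2e}{\sqrt\Lambda}\Big)^\ell\le2^{-\ell},\qquad|\pi_S|_1\le e^{\sqrt{2p}\,d\Lambda^2}\le e^\ell .
$$
Define the real polynomials $P_{SS'}=\Re\,\E_{\g\xi,\vartheta}[\overline{\pi_S}\,\pi_{S'}]$. Then $\|P_{SS'}-\psi_{S\triangle S'}\|_{L^2}\le3\cdot2^{-\ell}$.

This difference depends only on the pairs in $S\cup S'$. We bound $L_s$ by $C$ on these pairs and use multiplicativity on the others, to get
$$
 \|m(P_{SS'}-\psi_{S\triangle S'})\|_{(\theta_0)}\le3\,C^{4d}e^h2^{-\ell}.
$$
By Lemma~\ref{lem:pair}, replacing $\psi_{S\triangle S'}$ by $P_{SS'}$ changes \eqref{eq:square} by at most $n^{Cd}2^{-\ell}$.

\emph{Step 4: moving the square into the factorization.}
The polynomial $P_{SS'}$ has degree at most $2\ell\le D$, and $|P_{SS'}|_1\le e^{2\ell}$. By Lemma~\ref{lem:commute} and \eqref{eq:mass}, replacing $(mP_{SS'})^{\le D}$ by $m^{\le D}P_{SS'}$ changes the sum by at most $n^{C\ell}2^{-D}$. The result is $\pE_sF'$, where
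$$
 F'(\g u,\g G')=\sum_{|S|,|S'|\le d}P_{SS'}(\g G'\g u)\,\tr\big(\g X(\g u)\g R_S(\g G')^T\g R_{S'}(\g G')\big).
$$
Since $d=\tau\Lambda^2$, $\ell=\tau\Lambda^7$ and $D\ge\tau\Lambda^9$, the three errors add up to at most $1/n$.

It remains to factor $F'$. Expand in monomials of $\g u$:
$$
 \sum_{|S|\le d}\pi_S(\g G'\g u)\g R_S(\g G')=\sum_{|\alpha|<\ell}\g u^\alpha\,\g W_\alpha(\g G').
$$
Then $F'=\tr(\g X'\g Y')$ for the positive semidefinite block matrices
$$
 \g X'=\big(\g u^{\alpha}\g u^{\alpha'}\g X\big)_{\alpha,\alpha'},\qquad\g Y'=\big(\Re\,\E_{\g\xi,\vartheta}[\g W_\alpha^H\g W_{\alpha'}]\big)_{\alpha,\alpha'} .
$$
Their size and $\tr\g X'$ are at most $n^{\ell+\tau}$. Moreover $\sum_\alpha\|\g W_\alpha\|_F\le n^{4d}e^\ell(1+|\g G'|_1)^\ell\sqrt{r\beta}$, so $\tr\g Y'\le(n+|\g G'|_1)^{8d+4\ell+2\tau}$. Hence $F'\in\mathcal F(2M,\tau\Lambda^8)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

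Let $\mathcal G$ be the set of $\g G$ for which \eqref{eq:fact} is solvable. We first rescale the factors, in the spirit of \cite{BDP}. Restrict all matrices to the sum of the ranges of the $\g X(\g u)$. Choose $\bar{\g X}$ of maximal determinant in the convex hull of the $\g X(\g u)$, and apply a congruence that makes $\bar{\g X}=\g I$. Optimality in the direction of $\g X(\g u)$ gives $\tr\g X(\g u)\le r$. Any solution of \eqref{eq:fact} then satisfies
$$
 \tr\g Y=\tr(\bar{\g X}\g Y)\le\max_{\g u}\tr(\g X(\g u)\g Y)\le|\g G|_1^4 .
$$
Let $\g Y(\g G)$ be the solution of least Frobenius norm on $\mathcal G$, and zero elsewhere. This map is semialgebraic, hence measurable. With $P_i=f(\g z_i)-\lambda$ and $\tau_0=\lceil h\rceil+4$, we have
$$
 F=\mathbf 1_{\mathcal G}(\g G)\,\frac1N\sum_{i=1}^NP_i(\g G\g u)\ \in\ \mathcal F(N,\tau_0).
$$
By \eqref{eq:t}, $\tau_0\Lambda^{8t+9}\le D$. We can therefore apply Proposition~\ref{prop:round} for $s=t-1,\dots,0$. Since $\pE_0$ is nonnegative on the last function obtained,
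\begin{equation}\label{eq:pos}
 \pE_tF\ge-t/n .
\end{equation}

We now evaluate $\pE_tF$ directly. Let $m=L_t^{\otimes N}$. By Lemma~\ref{lem:commute} with the scalar factors $1$ and $\mathbf 1_{\mathcal G}$, replacing $m^{\le D}P_i$ by $(mP_i)^{\le D}$ costs at most $Cn^8e^h2^{-D}=o(1)$. The constant term of $mP_i$ is $\E[L_*f]-\lambda+O(1/n)$. For the other terms, \eqref{eq:omega} and \eqref{eq:rank4} give
$$
 \sum_{j=1}^D\omega_j^j\|(mP_i)^{=j}\|^2_{L^2}\le\sum_{j=1}^D\Lambda^{-j}\|mP_i\|^2_{(\Lambda\omega_j)}\le C\sum_{j=1}^D\Lambda^{-j}e^{CN\Lambda^4\omega_j^4}\le C\sum_{j\ge1}\Big(\frac e\Lambda\Big)^j=o(1).
$$
By Lemma~\ref{lem:pair}, they contribute $o(1)$. Thus
$$
 \pE_tF=-\big(\lambda-\E[L_*f]\big)\Pr(\mathcal G)+o(1),
$$
and \eqref{eq:pos} forces $\Pr(\mathcal G)=o(1)$. \qed

\section{Conclusions}

For Gaussian measurements and a fixed stability constant, verification by semidefinite conditions of polynomial size takes $\min\{k^2,n\}^2$ measurements, up to factors $n^{o(1)}$. This is the square of the number that suffices for convex recovery. Simple tests on the Veronese linearization therefore have the best exponent in this class.

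Three questions remain open. Our argument does not reach polynomially small $\delta$ or exact injectivity. We have not matched the trade-off in \eqref{eq:N} over the whole range of $k$ and $h$. Finally, an extension to all polynomial-time algorithms would require a complexity assumption, and we do not know a reduction from a standard one.

\appendix

\section{Lemmas}
\label{sec:lemmas}

The first lemma is the standard link between lifts and factorizations \cite{GPT}.

\begin{lemma}\label{lem:fact}
Let $\mathcal C$ be a nonempty condition of size $r$. For each affine function $a$ that is nonnegative on $\mathcal C$, and each $\g\Gamma\in\mathcal C$, there are $\g X_a,\g Y_{\g\Gamma}\in\mathbb S_+^{r+1}$, depending only on their subscripts, with $a(\g\Gamma)=\tr(\g X_a\g Y_{\g\Gamma})$.
\end{lemma}
\begin{proof}
Restrict $\mathcal L$ to the affine hull of the feasible pairs $(\g\Gamma,\g w)$. The range of its value at a relative interior feasible point contains the ranges of all its values on that hull. Compressed to this range, the inequality is strictly feasible. Conic duality gives $a(\g\Gamma)=\tr(\g X\mathcal L(\g\Gamma,\g w))+a_0$ on the hull, with $\g X\succeq0$ and $a_0\ge0$. Take $\g X_a=\g X\oplus a_0$ and $\g Y_{\g\Gamma}=\mathcal L(\g\Gamma,\g w)\oplus1$ for any feasible $\g w$.
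\end{proof}

\begin{lemma}\label{lem:density}
Let $f$ be as in \eqref{eq:freal} or \eqref{eq:fcomplex}, with $p=2$ or $4$. For every $\lambda>0$, there is an admissible density $L_*$ with $\E[L_*f]<\lambda$.
\end{lemma}
\begin{proof}
The zero set of $f$ contains a point with $\|\g z\|^2<p$ and a point with $\|\g z\|^2>p$. Continuous densities $L_-,L_+$ supported close to these points satisfy
$$
 \E[L_\pm f]<\lambda,\qquad\E[L_-\|\g z\|^2]<p<\E[L_+\|\g z\|^2].
$$
Periodize both with one large period in all coordinates, approximate them uniformly by strictly positive trigonometric polynomials, and renormalize. By dominated convergence, this can be done while keeping the strict inequalities. Some convex combination $L$ of the results has $\E[L\|\g z\|^2]=p$.

Finally, average $L$ over the signed permutations of coordinates that preserve $f$. This group contains all sign changes and is transitive on the coordinates. So each $z_i^2$ has mean $1$, and every other nonconstant monomial of degree at most three has mean $0$.
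\end{proof}

The next two lemmas use the setting of Sect.~\ref{sec:tour}. In both, $\g X(\g u)$ and $\g B(\g G)$ are arbitrary square matrices of the same size, and $K_0=\max_{\g u}\|\g X(\g u)\|_F\,\|\g B\|_{L^2}$.

\begin{lemma}\label{lem:pair}
For a suitable absolute constant $C_0$ and every square-integrable $m$,
$$
 \big|\E[m(\g G\g u)\tr(\g X\g B)]\big|\le K_0\Big(\sum_{j\ge0}\omega_j^j\|m^{=j}\|_{L^2}^2\Big)^{1/2},\qquad\text{with }\omega_0^0=1 .
$$
In particular, $|\E[m^{\le D}(\g G\g u)\tr(\g X\g B)]|\le K_0\|m\|_{(\theta_0)}$.
\end{lemma}
\begin{proof}
Let $\g u'$ be an independent copy of $\g u$. The overlap $\g u^T\g u'$ is a sum of $k$ independent centered variables bounded by $1/k$, with total variance $1/n'\le4/n$. Bernstein's inequality gives $\E|\g u^T\g u'|^j\le\omega_j^j$. Given $\g u$ and $\g u'$, the vectors $\g G\g u$ and $\g G\g u'$ are standard Gaussian with correlation $\g u^T\g u'$. Therefore
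$$
 \E_{\g G}\big\|\E_{\g u}[m(\g G\g u)\g X(\g u)]\big\|_F^2=\E\Big[\tr(\g X(\g u)^T\g X(\g u'))\sum_j(\g u^T\g u')^j\|m^{=j}\|^2_{L^2}\Big].
$$
The claim follows by Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:commute}
Let $m$ be bounded and let $P$ be a polynomial of degree at most $\ell$, with $1\le\ell\le D$. Then $\Delta=(mP)^{\le D}-m^{\le D}P$ satisfies
$$
 \big|\E[\Delta(\g G\g u)\tr(\g X\g B)]\big|\le K_0\,2^{-D}n^{2\ell}\,|P|_1\,\|m\|_{(\theta_0)} .
$$
\end{lemma}
\begin{proof}
We have $\Delta=(m^{>D}P)^{\le D}-(m^{\le D}P)^{>D}$. Multiplication by $P$ shifts Hermite degrees by at most $\ell$. So $\Delta$ has only degrees in $(D-\ell,D+\ell]$, and it depends only on $m^{\le D+\ell}$. On polynomials of degree below $3D$, multiplication by a coordinate has $L^2$ norm at most $4\sqrt D$. Hence
$$
 \|\Delta\|_{L^2}\le2|P|_1(4\sqrt D)^\ell\,\theta_0^{-(D+\ell)/2}\|m\|_{(\theta_0)} .
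$$
Since $\omega_j\le\theta_0/4$ for $j\le2D$, Lemma~\ref{lem:pair} bounds the expectation by $K_0(\theta_0/4)^{(D-\ell)/2}\|\Delta\|_{L^2}$. To finish, $2(8\sqrt D/\theta_0)^\ell\le n^{2\ell}$, because $D\le n$ and $\theta_0\ge n^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:bit}
Let $1<\kappa<2$, $K\ge1$ and $0\le\rho\le\sqrt{\kappa-1}/(12K)$. Suppose the symmetric matrices $\g B_s=\g B_0+s\g V$ are positive semidefinite for $|s|\le1$. Define
$$
 \g R_0=\tfrac12\big(\g B_\rho^{1/2}+\g B_{-\rho}^{1/2}\big),\qquad\g R_1=\tfrac12\big(\g B_\rho^{1/2}-\g B_{-\rho}^{1/2}\big).
$$
Then $\tr(\g R_0^2+K\g R_1^2)^\kappa\le\frac12(\tr\g B_1^\kappa+\tr\g B_{-1}^\kappa)$.
\end{lemma}
\begin{proof}
Restricting to the range of $\g B_0$, assume $\g B_0\succ0$. Let $\chi(s)=\tr\g B_s^\kappa$ and
$$
 J=\frac{\chi(1)+\chi(-1)}2-\chi(0)=\frac12\int_{-1}^1(1-|s|)\chi''(s)\,ds .
$$
Since $\g R_0^2+\g R_1^2=\g B_0$, we have $\g R_0^2+K\g R_1^2=\g B_0+(K-1)\g R_1^2\preceq K\g B_0$. Convexity of $\tr(\cdot)^\kappa$ and operator monotonicity of $x^{\kappa-1}$ give
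\begin{equation}\label{eq:bit1}
 \tr(\g R_0^2+K\g R_1^2)^\kappa-\chi(0)\le\kappa(K-1)\tr\big((K\g B_0)^{\kappa-1}\g R_1^2\big)\le2K^2\tr(\g B_0^{\kappa-1}\g R_1^2).
\end{equation}

Work in an eigenbasis of $\g B_s$, with eigenvalues $b_i$. The derivative $\g Z_s$ of $\g B_s^{1/2}$ has entries $V_{ij}/(\sqrt{b_i}+\sqrt{b_j})$. With the usual convention for $b_i=b_j$,
\begin{equation}\label{eq:bit2}
 \chi''(s)=\kappa\sum_{i,j}V_{ij}^2\frac{b_i^{\kappa-1}-b_j^{\kappa-1}}{b_i-b_j}\ge(\kappa-1)\sum_{i,j}V_{ij}^2\max\{b_i,b_j\}^{\kappa-2}\ge(\kappa-1)\tr(\g B_s^{\kappa-1}\g Z_s^2).
\end{equation}
The integral representation of $x^{\kappa-1}$ also gives, for a constant $c_\kappa>0$,
$$
 \chi''(s)=c_\kappa\int_0^\infty x^{\kappa-1}\tr\big[(\g B_s+x\g I)^{-1}\g V(\g B_s+x\g I)^{-1}\g V\big]dx .
$$
For $|s|\le1/2$ we have $\frac12\g B_0\preceq\g B_s\preceq\frac32\g B_0$. So any two values of $\chi''$ on $[-1/2,1/2]$ are within a factor $9$. Since $J\ge\frac14\int_{-1/2}^{1/2}\chi''$, it follows that $\chi''\le36J$ on this interval.

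Finally, $\g R_1=\frac12\int_{-\rho}^\rho\g Z_s\,ds$, and $\g B_0^{\kappa-1}\preceq2\g B_s^{\kappa-1}$ for $|s|\le\rho$. By Cauchy--Schwarz and \eqref{eq:bit2},
$$
 \tr(\g B_0^{\kappa-1}\g R_1^2)\le\frac\rho2\int_{-\rho}^\rho\tr(\g B_0^{\kappa-1}\g Z_s^2)\,ds\le\frac\rho{\kappa-1}\int_{-\rho}^\rho\chi''\le\frac{72\rho^2}{\kappa-1}J .
$$
The right-hand side of \eqref{eq:bit1} is therefore at most $J$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $M\le n^3$ and $\rho=1/(1000\sqrt{\log n})$. Let $\g Y(\g c)=\sum_Uc_U\g Y_U$ map $\{\pm1\}^M$ to $\mathbb S_+^r$, with $\tr\g Y\le\beta$. There are real matrices $\g R_S$, $S\subseteq\{1,\dots,M\}$, such that $\|\g R_S\|_F^2\le r\beta$ and, for every $d\ge0$,
\begin{equation}\label{eq:trunc}
 \Big\|\sum_U\rho^{|U|}c_U\g Y_U-\sum_{|S|,|S'|\le d}c_{S\triangle S'}\g R_S^T\g R_{S'}\Big\|_{L^2}\le4r\beta\,2^{-d}.
\end{equation}
They can be chosen to depend continuously on $\g Y$.
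\end{lemma}
\begin{proof}
Take $K=44$ and $\kappa=1+1/(3\log n)$, so that Lemma~\ref{lem:bit} applies. In its notation, the block matrix $\g H=[\g R_0,\ \sqrt K\g R_1]^T[\g R_0,\ \sqrt K\g R_1]$ is positive semidefinite. It has the same nonzero eigenvalues as $\g R_0^2+K\g R_1^2$, and
$$
 [\g I,\ cK^{-1/2}\g I]\ \g H\ [\g I,\ cK^{-1/2}\g I]^T=(\g R_0+c\g R_1)^2=\g B_{\rho c},\qquad c=\pm1 .
$$
Apply this construction to the variable $c_1$ of $\g Y$, for each value of the other variables. It produces a positive semidefinite function of $c_2,\dots,c_M$ of size $2r$, and the mean of $\tr(\cdot)^\kappa$ does not increase. Apply it to the variable $c_2$ of the new function, and so on. The displayed identity is linear in $\g H$. So after $M$ steps we have a single matrix $\g H\succeq0$, with $r\times r$ blocks $\g H_{SS'}$, such that
$$
 \sum_U\rho^{|U|}c_U\g Y_U=\sum_{S,S'}K^{-(|S|+|S'|)/2}c_Sc_{S'}\g H_{SS'},\qquad\tr\g H^\kappa\le\E\tr\g Y^\kappa\le\beta^\kappa .
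$$
Let $\g R_S$ be $K^{-|S|/2}$ times the block column of $\g H^{1/2}$ indexed by $S$, and put $\g R=\sum_Sc_S\g R_S$. The sum above equals $\g R^T\g R$.

The principal submatrix of $\g H$ indexed by the sets of size $j$ has order at most $rn^{3j}$. H\"older's inequality for Schatten norms gives
$$
 \sum_{|S|=j}\|\g R_S\|_F^2\le K^{-j}(rn^{3j})^{1-1/\kappa}\beta\le(e/K)^jr\beta\le16^{-j}r\beta .
$$
Bonami's inequality \cite[Chapter~9]{OD} states that $\|\cdot\|_{L^4}\le3^{j/2}\|\cdot\|_{L^2}$ for polynomials of degree $j$ on the cube. It extends to matrix values by Minkowski's inequality. So the part of $\g R$ of degree $j$ has $L^4$ norm at most $2^{-j}\sqrt{r\beta}$. Split $\g R=\g R_{\le d}+\g R_{>d}$ by degree. Then
$$
 \g R^T\g R-\g R_{\le d}^T\g R_{\le d}=\g R^T\g R_{>d}+\g R_{>d}^T\g R_{\le d},
$$
and each term on the right has $L^2$ norm at most $2r\beta\,2^{-d}$.
\end{proof}

\section{Proofs}
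\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

We treat both fields, and view $\g\Gamma$ as a bilinear form on symmetric or Hermitian matrices. Its mean $\g\Gamma_0$ satisfies $\g\Gamma_0(\g H,\g H)=a\|\g H\|_F^2+(\tr\g H)^2$, with $a=2$ in the real case and $a=1$ in the complex case. In particular, $\g\Gamma_0\succeq\g I$.

\begin{proof}[Proof of Statement 1]
We pass from small supports to large ones, as is done for linear measurements in \cite{KZ}. Put $\g a\circ\g a'=\frac12(\g a\g a'^H+\g a'\g a^H)$ and consider the real four-linear form
$$
 \mathcal E(\g a_1,\g a_2,\g a_3,\g a_4)=(\g\Gamma-\g\Gamma_0)(\g a_1\circ\g a_2,\ \g a_3\circ\g a_4).
$$
Let $\mathcal N$ be a union of $1/8$-nets of the unit spheres of the $b$-dimensional coordinate subspaces, with $|\mathcal N|\le(17^2n)^b$. The condition is that $|\mathcal E|\le\eta$ on $\mathcal N^4$, where $\eta=b^2/(72k^2)$.

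Under this condition, $|\mathcal E|\le2\eta$ on all $b$-sparse unit vectors. A $2k$-sparse vector $\g a$ is a sum of at most $3k/b$ disjointly supported $b$-sparse vectors, whose norms add up to at most $\sqrt{3k/b}\,\|\g a\|$. Given $k$-sparse $\g x,\g x'$, adjust the phase of $\g x'$ so that $\g x^H\g x'$ is real, and set $\g a_\pm=\g x\pm\g x'$. Then $\g H=\g x\g x^H-\g x'\g x'^H$ equals $\g a_+\circ\g a_-$, and $\|\g H\|_F^2\ge\frac12\|\g a_+\|^2\|\g a_-\|^2$. Hence
$$
 |(\g\Gamma-\g\Gamma_0)(\g H,\g H)|\le2\eta(3k/b)^2\|\g a_+\|^2\|\g a_-\|^2\le\tfrac12\|\g H\|_F^2,
$$
which gives $(k,1/2)$-stability.

Each value of $\mathcal E$ on $\mathcal N^4$ is an average of $N$ independent centered Gaussian polynomials of degree four and bounded variance. These have tails at most $2e^{-c\sqrt x}$. For such variables, the average exceeds $\eta$ in modulus with probability at most $2\exp(-c\min\{N\eta^2,\sqrt{N\eta}\})$ \cite{GSS}. The assumption on $N$ makes this minimum larger than any prescribed multiple of $b\log n$. A union bound over $\mathcal N^4$ concludes.
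\end{proof}

\begin{proof}[Proof of Statement 2]
By \cite{Ol}, if a random vector in $\R^m$ satisfies $\E\langle\g a,\g v\rangle^4\le K(\E\langle\g a,\g v\rangle^2)^2$ for all $\g v$, then the empirical second moment matrix of $N\ge CKm$ independent copies dominates half the true one with probability at least $1-e^{-m}$. Gaussian hypercontractivity gives the hypothesis for $\g a=\nu(\g q_i)$ with $K=81$, and here $n\le m\le n^2$. Thus $\g\Gamma\succeq\frac12\g\Gamma_0\succeq\frac12\g I$ with the required probability.
\end{proof}

\end{document}
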